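# An Elementary Convergence Proof for Gap Function Descent in Variational Inequalities

Claude

*Autonomous unpublished manuscript*

**Abstract**

Auchmuty's gap function for a variational inequality is built from its mapping $F\in C^1$ and a convex function $f\in C^2$. Larsson and Patriksson (1994) state that descent on this function, with exact line searches, converges to the solution under any one of three sets of assumptions. We give a short proof that rests on one inequality between two values of the gap function. It covers their second set (bounded feasible set, $f$ strictly convex, $F-\nabla f$ monotone) and their third ($F$ strongly monotone, $f$ strongly convex with Lipschitz gradient, and an inequality among the three constants), from which one hypothesis is removed. Under the first set (bounded feasible set, $F-\nabla f$ with positive definite Jacobian) the statement is false, as an affine example in three variables shows. In that case the same proof gives convergence if the subproblem has a unique solution at some accumulation point. All three cases of their stationary point theorem are also derived, without a fixed point theorem.

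**Key Words:** Variational Inequalities, Gap Functions, Descent Algorithms, Exact Line Search, Stationary Points

## 1 Introduction

Consider a nonempty closed convex set $X\subseteq\Re^n$ and a mapping $F:X\to\Re^n$. The variational inequality problem asks for $x^*\in X$ with

$$\text{[VIP]}\qquad F(x^*)^{\mathrm T}(x-x^*)\ge 0,\quad\forall\,x\in X.$$

We write $\Omega$ for its solution set. When $F$ is not a gradient, the problem comes with no objective on which to perform a line search. A gap function supplies one: it is nonnegative on $X$ and vanishes exactly on $\Omega$. Auchmuty (1989) constructed a family of gap functions, which includes the one studied by Fukushima (1992), and Larsson and Patriksson (1994) developed a descent algorithm for this family.

Their main result, Theorem 4.8, asserts global convergence under each of three sets of assumptions, recalled in Section 2. Its proof draws on formulas for the derivatives of a maximum function, an error bound, a stationary point characterization obtained from Kakutani's fixed point theorem, and Zangwill's theory of closed algorithmic maps.

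The purpose of this paper is to replace that chain by a direct argument, which needs only elementary convexity and the Bolzano–Weierstrass theorem. We prove the second and third cases of the theorem in full, the third under weaker assumptions. We do not prove the first case as stated, because it is false. We give a counterexample, and an additional condition under which that case holds.

The following conventions are used. The norm is Euclidean, and $\nabla F$ is the Jacobian of $F$. A possibly asymmetric matrix is called positive (semi)definite if its quadratic form is. Strong monotonicity with modulus $m_F>0$ means that $[F(x)-F(y)]^{\mathrm T}(x-y)\ge m_F\|x-y\|^2$ on $X$. Strong convexity with modulus $m_f>0$ means that $f-\frac{m_f}{2}\|\cdot\|^2$ is convex on $X$. A Lipschitz constant of $\nabla f$ on $X$ is denoted by $M_{\nabla f}$. References to statements of Larsson and Patriksson follow their revised manuscript.

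Section 2 describes the algorithm and earlier work. Section 3 contains the convergence proof and the counterexample. In Section 4 the stationary point characterization is deduced from the convergence theorem, and Section 5 concludes.

## 2 Background and motivation

Throughout, $f$ is convex on $X$, and $F\in C^1$ and $f\in C^2$ on an open neighbourhood of $X$. Put $H=F-\nabla f$ and

$$L(x,y)=f(x)-f(y)+H(x)^{\mathrm T}(x-y).$$

Auchmuty's gap function is

$$G(x)=\sup_{y\in X}L(x,y),\qquad x\in X,$$

and $Y(x)$ denotes the set of maximizers in this subproblem. From any $x^0\in X$, the algorithm chooses $y^k\in Y(x^k)$ and sets

$$\text{[D]}\qquad d^k=y^k-x^k,\qquad t_k\in\operatorname*{arg\,min}_{0\le t\le1}G(x^k+td^k),\qquad x^{k+1}=x^k+t_kd^k.$$

The three sets of assumptions are as follows.

- **(A1)** $X$ is bounded, and $\nabla H$ is positive definite on $X$.
- **(A2)** $X$ is bounded, $f$ is strictly convex on $X$, and $\nabla H$ is positive semidefinite on $X$.
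- **(A3)** On $X$, $F$ is strongly monotone, $f$ is strongly convex, $\nabla f$ is Lipschitz continuous, and $M_{\nabla f}-m_f<m_F$.

Larsson and Patriksson add two requirements. With (A1), $y^k$ is to be chosen so that $d^k$ is a descent direction. With (A3), either $X$ is bounded or $M_{\nabla f}<2m_F$.

The convergence proofs known to us for this type of line search method begin by differentiating $G$. For smooth data they use an envelope theorem such as that of Danskin (1966); see Fukushima (1992), Wu *et al.* (1993) and Facchinei and Pang (2003, Chapter 10). For locally Lipschitz data and quadratic $f$ they use Clarke's calculus; see Konnov (2006) and Panicucci *et al.* (2009). Pappalardo *et al.* (2016) survey the field.

Our argument is guided by a known principle: a step towards $Y(x)$ reduces the gap at a rate proportional to the gap itself. For $f\equiv0$ the differential form of this principle goes back to Demyanov and Pevnyi (1972) and Marcotte (1985). It underlies the analysis of best response dynamics by Hofbauer and Sandholm (2009), and of Frank–Wolfe iterations with prescribed steps by Hough (2026) and Harks (2026). Chen and Mazumdar (2024) analyze a regularized Frank–Wolfe iteration in the same spirit. Here the principle is obtained for finite steps, directly from the definition of $L$.

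The next lemma is standard, and we prove it to keep the paper self-contained.

**Lemma 2.1 (Basic properties)** *Let $X$ be bounded or $f$ strongly convex.*

1. *Each set $Y(x)$ is nonempty, compact and convex.*
2. *$G\ge0$ on $X$, and $G(x)=0$ if and only if $x\in\Omega$.*
3. *If $x^j\to x$ in $X$ and $y^j\in Y(x^j)$, then $\{y^j\}$ is bounded and its accumulation points lie in $Y(x)$. Moreover, $G$ is continuous on $X$.*

**Proof**

1. The function $L(x,\cdot)$ is continuous and concave, and $L(x,x)=0$. The set $\{y\in X: L(x,y)\ge0\}$ is bounded, locally uniformly in $x$. This is clear if $X$ is bounded, and otherwise follows from $L(x,y)\le\|F(x)\|\,\|y-x\|-\frac{m_f}{2}\|y-x\|^2$.

2. We have $G(x)\ge L(x,x)=0$, with equality exactly when $x$ maximizes $L(x,\cdot)$ over $X$. This concave function has gradient $-F(x)$ at $x$, so the condition for equality is [VIP].

3. Boundedness was shown in 1. If $y^j\to y$ along a subsequence, passing to the limit in $L(x^j,y^j)\ge L(x^j,v)$, $v\in X$, gives $y\in Y(x)$. Hence $G(x^j)\to G(x)$ along that subsequence. Every subsequence contains one of this kind, so $G(x^j)\to G(x)$. □

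## 3 The descent algorithm

### 3.1 The effect of one step

The whole analysis rests on the following lemma.

**Lemma 3.1 (Step inequality)** *Let $X$ be bounded or $f$ strongly convex. Let $x\in X$, $y\in Y(x)$, $d=y-x$, $0<t<1$, $u=x+td$ and $z\in Y(u)$.*

1. *If $m\ge0$ and $f-\frac m2\|\cdot\|^2$ is convex on $X$, then*
$$G(u)\le(1-t)G(x)-\tfrac m2\,t(1-t)\|d\|^2+[H(u)-H(x)]^{\mathrm T}(u-z).\tag{3.1}$$

2. *Under any one of* (A1)–(A3),
$$G(u)\le(1-ct)\,G(x)+[H(u)-H(x)]^{\mathrm T}(y-z),\tag{3.2}$$
*where $c=1$ under* (A1) *or* (A2), *and $c=\min\{1,\,2(m_F+m_f-M_{\nabla f})/m_f\}>0$ under* (A3).

**Proof**

1. By the definition of $L$,
$$G(u)=L(u,z)=L(x,z)-L(x,u)+[H(u)-H(x)]^{\mathrm T}(u-z).\tag{3.3}$$
Here $L(x,z)\le G(x)$. Since $L(x,x)=0$ and $L(x,y)=G(x)$, concavity gives
$$L(x,u)\ge tG(x)+\tfrac m2\,t(1-t)\|d\|^2.\tag{3.4}$$
This proves (3.1).

2. Under (A1) or (A2), $H$ is monotone, and we take $m=0$. Under (A3), $[H(u)-H(x)]^{\mathrm T}(u-x)\ge(m_F-M_{\nabla f})\|u-x\|^2$, and we take $m=m_f$. In each case the choice of $c$ gives
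$$[H(u)-H(x)]^{\mathrm T}d\ge-(2-c)\tfrac m2\,t\|d\|^2.$$
Substituting $u-z=(y-z)-(1-t)d$ in (3.1), we obtain
$$G(u)\le(1-t)G(x)+(1-c)\,t(1-t)\tfrac m2\|d\|^2+[H(u)-H(x)]^{\mathrm T}(y-z).$$
It remains to note that $\frac m2\|d\|^2\le G(x)$. Indeed, (3.4) and $L(x,u)\le G(x)$ give $\frac m2t\|d\|^2\le G(x)$ for every $t\in(0,1)$. □

**Remark 3.1** Identity (3.3) is a rearrangement of the three-point identity for Bregman distances (Chen and Teboulle, 1993). The concavity step (3.4) is familiar from generalized conditional gradient methods; cf. Mine and Fukushima (1981).

We write

$$G'(x;d)=\limsup_{t\downarrow0}\frac{G(x+td)-G(x)}{t}.$$

This equals the directional derivative whenever the latter exists, but its existence will not be needed.

**Corollary 3.1 (Descent)** *Under any one of* (A1)–(A3), *if $Y(x)=\{y\}$, then $G'(x;y-x)\le-c\,G(x)$.*

**Proof** As $t\downarrow0$, we have $H(u)-H(x)=O(t)$, and $z\to y$ by Lemma 2.1.3. The last term of (3.2) is therefore $o(t)$. □

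### 3.2 Global convergence

**Theorem 3.1 (Global convergence)** *Let $\{x^k\}$ be generated by* [D] *from any $x^0\in X$. Assume* (A2), *or* (A3), *or* (A1) *together with the condition that $Y(\bar x)$ is a singleton for some accumulation point $\bar x$ of $\{x^k\}$. Then* [VIP] *has exactly one solution, and $\{x^k\}$ converges to it.*

**Proof** The values $G(x^k)$ are nonincreasing, and so have a limit $\gamma\ge0$.

The iterates are bounded. This needs proof only under (A3). Fix $s\in(0,1]$ with $sM_{\nabla f}<m_F$. Convexity gives $f(v)-f(x)-\nabla f(x)^{\mathrm T}(v-x)\le M_{\nabla f}\|v-x\|^2$ on $X$. Taking $v=x+s(x^0-x)$ and using strong monotonicity, we get

$$G(x)\ge L(x,v)\ge s(m_F-sM_{\nabla f})\|x-x^0\|^2-s\|F(x^0)\|\,\|x-x^0\|.$$

Thus $G$ has bounded level sets.

Choose an accumulation point $\bar x$ with $Y(\bar x)=\{\bar y\}$. Under (A2) or (A3) any accumulation point will do, since $L(\bar x,\cdot)$ is strictly concave. Along a subsequence, $x^k\to\bar x$ and, by Lemma 2.1.3, $d^k\to\bar d=\bar y-\bar x$. For each $t\in[0,1]$ the line search gives $\gamma\le G(x^{k+1})\le G(x^k+td^k)$. In the limit,

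$$G(\bar x)=\gamma\le G(\bar x+t\bar d).$$

By Corollary 3.1, $0\le G'(\bar x;\bar d)\le-c\gamma$. Hence $\gamma=0$, and every accumulation point lies in $\Omega$.

Finally, $F=H+\nabla f$ is strictly monotone in all three cases. Any two solutions $x,x'$ satisfy $[F(x)-F(x')]^{\mathrm T}(x-x')\le0$, and so coincide. The bounded sequence $\{x^k\}$ therefore converges to the only solution. □

**Remark 3.2** Under (A3) we have not assumed that $X$ is bounded or that $M_{\nabla f}<2m_F$. The short step $s$ which removes this requirement is a known device for quadratic $f$; cf. Yamashita *et al.* (1997).

**Remark 3.3** Under (A2) and (A3), the derivatives $\nabla F$ and $\nabla^2f$ served only to make $H$ locally Lipschitz and, for (A2), monotone. These two cases thus hold for locally Lipschitz $F$ and $\nabla f$, if semidefiniteness of $\nabla H$ is read as monotonicity of $H$.

### 3.3 The first set of assumptions

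The extra condition attached to (A1) cannot be omitted. In the example below every subproblem met by the algorithm has a unique solution, so no rule for selecting $y^k$ can help. The mechanism is the classical jamming of descent methods at a kink; cf. Wolfe (1975).

**Example 3.1** Let $R$ be a rotation of $\Re^2$ through an angle whose cosine is $31/32$. Then $w^{\mathrm T}Rw=\frac{31}{32}\|w\|^2$ and $\|w-Rw\|=\frac14\|w\|$. Take

$$X=\{(w,s)\in\Re^2\times\Re:\ \|w\|\le1,\ 0\le s\le1\},\qquad F(w,s)=(Rw,\ s/12),\qquad f\equiv0.$$

Assumption (A1) holds, and

$$G(w,s)=\varphi(\|w\|)+s^2/12,\qquad\text{where }\varphi(r)=r+\tfrac{31}{32}r^2.$$

Hence $\Omega=\{(0,0)\}$. If $w\ne0$ and $s>0$, then $Y(w,s)$ consists of the single point $(-Rw/\|w\|,\,0)$, which defines a descent direction by Corollary 3.1.

Write $x^k=(w_k,s_k)$ and $r_k=\|w_k\|$, and start with $r_0=1/6$ and $s_0=1$. We show by induction that

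$$r_k>0\quad\text{and}\quad s_k-3r_k\ge\tfrac12.\tag{3.5}$$

This holds for $k=0$. If it holds for $k$, then

$$w_{k+1}=(1-t_k)w_k-t_kRw_k/r_k,\qquad s_{k+1}=(1-t_k)s_k.$$

The vectors $w_k$ and $Rw_k$ are linearly independent, so $r_{k+1}>0$. The triangle inequality gives $t_k\le r_k+r_{k+1}$.

The trial step $t=r_k/(1+r_k)$ leads to the point $(w_k-Rw_k,\ s_k)/(1+r_k)$, where $G$ is at most $\varphi(r_k/4)+s_k^2/12$. The exact line search does at least as well. Since $s_k^2-s_{k+1}^2\le2t_k$ and $\varphi'\ge1$, it follows that

$$\varphi(r_{k+1})\le\varphi(r_k/4)+t_k/6\le\varphi(r_k/4+t_k/6).$$

Thus $r_{k+1}\le r_k/4+(r_k+r_{k+1})/6$, that is, $r_{k+1}\le r_k/2$. Consequently

$$s_k-s_{k+1}\le t_k\le r_k+r_{k+1}\le3(r_k-r_{k+1}),$$

which proves (3.5) for $k+1$.

We conclude that $x^k\to\bar x=(0,\bar s)$ with $\bar s\ge\frac12$. The limit does not solve [VIP]. □

**Remark 3.4** The step that fails in the original proof is the closedness of the direction finding map under (A1). In the example, every accumulation point $\bar d$ of the descent directions $d^k$ has the form $(v,-\bar s)$ with $\|v\|=1$. It is an ascent direction at $\bar x$, since $G'(\bar x;\bar d)=1-\bar s^2/6>0$.

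**Remark 3.5** Under (A1), compactness gives an $\varepsilon>0$ such that $\nabla H-\varepsilon I$ is positive semidefinite on $X$. Replacing $f$ by $f+\frac\varepsilon2\|\cdot\|^2$ then yields (A2). Hence (A1) alone does imply that [VIP] has exactly one solution, and the algorithm run with the modified $f$ converges to it.

## 4 Stationary points of the gap function

Larsson and Patriksson base their convergence proof on their Theorem 4.4, which identifies the stationary points of $G$ with the solutions of [VIP]. We proceed in the opposite order. Condition 1 below contains the first two cases of that theorem, and condition 2 is the third. For $f\equiv0$ and monotone $F$ the result is due to Marcotte (1985).

**Theorem 4.1 (Stationary points are solutions)** *Let $x\in X$, and assume one of the following.*

1. *$X$ is bounded and $\nabla H(x)$ is positive semidefinite.*
2. (A3) *holds.*

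*Then $x\in\Omega$ if and only if $G'(x;v-x)\ge0$ for all $v\in X$. If $x\notin\Omega$, then $G'(x;y-x)<0$ for some $y\in Y(x)$.*

**Proof** A solution minimizes $G$ over $X$, and so is stationary. It remains to prove the last assertion. Under condition 2 it follows from Corollary 3.1.

Under condition 1, let $J=\nabla H(x)$, let $D$ be the diameter of $X$, and choose $\varepsilon>0$ with $\varepsilon D^2<G(x)$. Consider the variational inequality on the compact convex set $Y(x)$ with mapping $v\mapsto(J+\varepsilon I)(v-x)$. With the convex function $\frac\varepsilon2\|\cdot\|^2$ it satisfies (A2), so by Theorem 3.1 it has a solution $y\in Y(x)$. With $d=y-x$, this means that $(Jd+\varepsilon d)^{\mathrm T}(z-y)\ge0$ for all $z\in Y(x)$. For all such $z$, therefore,

$$(Jd)^{\mathrm T}(x-z)=-d^{\mathrm T}Jd-(Jd)^{\mathrm T}(z-y)\le\varepsilon\,d^{\mathrm T}(z-y)\le\varepsilon D^2.$$

Now use (3.1) with $m=0$, and let $t\downarrow0$. Then $[H(u)-H(x)]/t\to Jd$, and the points $z\in Y(u)$ accumulate only in $Y(x)$. Hence

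$$G'(x;d)\le-G(x)+\varepsilon D^2<0.\qquad\square$$

## 5 Concluding remarks

The convergence proof consists of Lemma 2.1 and Sections 3.1 and 3.2, and it invokes none of the cited results. Identity (3.3) takes the place of the derivative formulas, and one passage to the limit takes the place of Zangwill's theorem. The existence of a solution is a by-product, and it is this that replaces Kakutani's theorem in Section 4.

Inequality (3.2) also explains why the three cases differ. Its error term is $o(t)$ when the subproblem has a unique solution, which (A2) and (A3) guarantee and (A1) does not. The feasible set in Example 3.1 is a cylinder; we have not determined whether the same failure can occur on a polytope.
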